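\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\barr}{bar}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\epi}{epi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
\textbf{THE LIMITS OF THE BARRIER CONE CRITERION FOR\\ DUAL CONE-BOUNDEDNESS IN INFINITE DIMENSION}
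\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Durea and Stamate characterized dually cone-bounded sets by a condition on a recession cone and the weak$^*$ closedness of a barrier cone. We study how far this criterion can be simplified. Weak$^*$ closedness can be replaced by norm closedness, for all closed convex ordering cones, if and only if the normed space is complete. The reason is that, in the dual of a Banach space, every norm closed convex weak$^*$ $F_\sigma$ set is weak$^*$ closed. On the other hand, in an infinite dimensional separable Banach space, dual cone-boundedness of a sequence is a complete coanalytic property, hence has no Borel description, for every closed convex pointed cone with nonempty interior and for the positive cone of every Banach lattice. In separable Banach spaces we find the exact complexity for all proper closed convex cones with nonempty interior in their closed span. An example in $\ell^1$ shows that infinite dimension alone does not force the lower bound.}

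\section{Introduction and preliminaries}

Boundedness with respect to an ordering cone is a common assumption in vector and set optimization (see \cite{Luc}). Let $K$ be a closed convex cone in a real normed space $X$. A nonempty set $A\subset X$ is $K$-bounded if it lies in the sum of $K$ and a ball. Durea and Stamate \cite{DS} call $A$ \emph{dually $K$-bounded} if every continuous positive functional is bounded below on $A$. They show that this weaker property suffices for a conic cancellation law and for a R\aa dstr\"om embedding. They also prove that the two notions agree for finitely generated cones in finite dimension \cite[Proposition 2.4]{DS}. In general, with $\tilde A=\cl\conv(A+K)$, they obtain \cite[Corollary 2.18]{DS}
\begin{equation}\label{crit}
A\text{ is dually }K\text{-bounded}\iff \rec\tilde A=K\text{ and }\barr\tilde A\text{ is weak}^*\text{ closed}.
\end{equation}
Closed convex sets with a weak$^*$ closed barrier cone are called pseudo-hyperbolic (see \cite{Gos}).

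We examine two ways of simplifying (\ref{crit}). The first is to ask only for norm closedness of the barrier cone. A parenthesis in \cite[Remark 2.19]{DS} passes from this property to pseudo-hyperbolicity. The step is immediate in reflexive spaces, but in general the two closures of a barrier cone differ (see \cite{AET} for the norm closure). We prove that the step is valid in every Banach space and fails in every incomplete normed space. For linear spans of weak$^*$ closed convex sets, the equivalence of the two kinds of closedness is classical \cite[V.5.9]{DSch}, and a related use of Baire category for $F_\sigma$-embeddings, due to Saint Raymond, appears in \cite{BR}. We have not found the statement for arbitrary convex sets, Theorem \ref{main1}, in the literature.

The second way is to replace the test on all positive functionals by countably many estimates, as one can for $K$-boundedness. When $X$ is a separable Banach space, such a criterion would make the dually $K$-bounded sequences a Borel subset of $X^{\N}$. If $X$ is also infinite dimensional, we show that this is impossible for \emph{every} pointed cone with nonempty interior and for every Banach lattice order. For these cones there are dually bounded sets of arbitrarily large countable rank, where rank one means $K$-boundedness.

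The closest earlier results distinguish rank one from higher rank. Examples are given in \cite{Gos} and \cite[Example 2.3]{DS}, and Ernst \cite{EE} treats the related continuity problem for convex functions in finite dimension. Banakh and Hetman \cite{BH} prove that a closed convex subset of a Banach space which is not polyhedral in its closed span hides an infinite set: there are infinitely many points outside it such that the segment joining any two of them meets it. For a cone, suitable multiples of these points form a dually bounded set which is not cone-bounded (compare \cite[Lemma 5.1]{BH2}). Coding trees by points of a perfect set is a standard technique \cite{Kec}, and in \cite[Theorem 6]{Univ} a coding of trees shows that closedness of the three dimensional linear images of a fixed cone is complete coanalytic. Our Proposition \ref{round} is an argument of this familiar kind. The main new construction, Proposition \ref{flat}, works when the dual cone has only countably many extreme rays. It applies even to cones all of whose finite dimensional sections are polyhedral.

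The paper is organized as follows. The second section deals with norm closed barrier cones. The third constructs trees of vectors adapted to a cone, and the fourth derives the lower bounds and shows their sharpness. The fifth section contains applications, first to duality and then to cancellation and embedding. We end with a short concluding section.

\bigskip

We now fix the notation. We write $\N=\{1,2,\dots\}$, $D_X$ for the closed unit ball, $K^+\subset X^*$ for the positive polar of $K$, and $m_A(x^*)=\inf x^*(A)$. For a nonempty closed convex set $C$, the barrier cone $\barr C$ consists of the functionals bounded above on $C$, and the recession cone satisfies
\begin{equation}\label{rec}
\rec C=\{x\in X\mid x^*(x)\le0,\ \forall x^*\in\barr C\}.
\end{equation}

Throughout, $K$ is a closed convex cone, $Y=\cl(K-K)$ and $L=K\cap-K$. We call $K$ \emph{relatively solid} if it has an interior point $e$ relative to $Y$. All finite dimensional cones have this property. In this case
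\[
B=\{\varphi\in Y^*\mid \varphi\ge0\text{ on }K,\ \varphi(e)=1\}
\]
is a bounded, weak$^*$ compact, convex base of the polar of $K$ in $Y^*$. It is empty if $K=Y$. Every weak$^*$ open slice of $B$ has the form $S(c)=\{\varphi\in B\mid\varphi(c)<0\}$ with $c\in Y$.

We always give $B$ the weak$^*$ topology. Besides the theorems of Krein--Milman and Milman, we use the following facts (see \cite{Cho}, \cite{Ph}). The open slices containing an extreme point form a base of its neighborhoods. If $B$ is metrizable, then $\ext B$ is a $G_\delta$ set and each point of $B$ is the barycenter of a probability measure on $\ext B$. Since every infinite subset of a metric space contains a sequence of points with pairwise disjoint neighborhoods, the first fact gives the next remark.

\begin{rmk}\label{slices}
If $B$ is metrizable and an open set $V\subset B$ contains infinitely many points of a set $E\subset\ext B$, then $V$ contains infinitely many pairwise disjoint open slices meeting $E$.
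\end{rmk}

A subset of a Polish space is analytic if it is empty or a continuous image of $\N^\N$, and coanalytic if its complement is analytic. A member of a class $\Gamma$ is $\Gamma$-complete if every $\Gamma$ subset of a zero dimensional Polish space is a continuous preimage of it. A complete coanalytic set is not analytic, hence not Borel (see \cite{Kec}).

\section{Norm closed barrier cones}

A barrier cone is the union of the weak$^*$ closed sets $\{x^*\mid\sup x^*(C)\le n\}$. This and convexity are all that we need.

\begin{thm}\label{main1}
Let $X$ be a Banach space and let $M\subset X^*$ be a convex set which is the union of countably many weak$^*$ closed sets $M_j$. If $M$ is norm closed, then it is weak$^*$ closed.
\end{thm}

\pf Suppose not. By the Krein--\v Smulian theorem, some bounded net $(x_i^*)$ in $M$ converges weak$^*$ to a point outside $M$. After a translation, this point is $0$. For $y^*\in M$ put
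\[
\lambda(y^*)=\min\{\lambda\in[0,1]\mid\lambda y^*\in M\}>0,\qquad \pi(y^*)=\lambda(y^*)y^*.
\]
Since $M$ is norm closed, the minimum exists and $\lambda$ is norm lower semicontinuous. Hence
\[
Z=\{y^*\in M\mid\lambda(y^*)=1\}=\bigcap_n\{y^*\in M\mid\lambda(y^*)>1-n^{-1}\}
\]
is a $G_\delta$ subset of the complete metric space $M$. It contains $\pi(M)$, so it is a nonempty Baire space. Consequently there are $j\in\N$, $z^*\in Z$ and $r>0$ such that
\[
Z\cap(z^*+rD_{X^*})\subset M_j.
\]
The lower semicontinuous function $\lambda$ attains its maximum at $z^*$, so $\lambda$ and $\pi$ are norm continuous at $z^*$. As the net is bounded, there is $\tau\in(0,1)$ such that the points $y_i^*=(1-\tau)z^*+\tau x_i^*$ of $M$ satisfy $\|\pi(y_i^*)-z^*\|\le r$ for all $i$. Thus $\pi(y_i^*)\in M_j$. Along a subnet, $\lambda(y_i^*)$ converges to some $\lambda_0\in[0,1]$, and then $\pi(y_i^*)$ converges weak$^*$ to $\lambda_0(1-\tau)z^*$. This point belongs to $M_j\subset M$, which contradicts $\lambda(z^*)=1$.\fin

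\begin{rmk}
One cannot replace $F_\sigma$ by $G_\delta$. The set of nonnegative sequences of sum one in $\ell^1=c_0^*$ is convex, norm closed and weak$^*$ $G_\delta$, but $0$ belongs to its weak$^*$ closure.
\end{rmk}

We can now decide, for each cone, whether norm closedness suffices in (\ref{crit}). Let $\widehat X$ be the completion of $X$, whose dual we identify with $X^*$, and let $\widehat K$ be the closure of $K$ in $\widehat X$.

\begin{thm}\label{normcrit}
For a closed convex cone $K$ in a normed space $X$, the following assertions are equivalent:

(i) a nonempty set $A\subset X$ is dually $K$-bounded if and only if $\rec\tilde A=K$ and $\barr\tilde A$ is norm closed;

(ii) $\widehat K$ is the only closed convex cone $R\subset\widehat X$ with $R\cap X=K$.

\noindent In particular, (i) holds if $X$ is complete or if $K$ has nonempty interior.
\end{thm}

\pf Assume (ii). The necessity in (i) follows from (\ref{crit}). For the sufficiency, apply Theorem \ref{main1} in $\widehat X$ to $M=-\barr\tilde A$. By the bipolar theorem, $M=R^+$ for a closed convex cone $R\subset\widehat X$, and (\ref{rec}) gives $R\cap X=\rec\tilde A=K$. So $R=\widehat K$ and $M=K^+$, which means that $A$ is dually $K$-bounded.

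Assume (i), and let $R$ be a closed convex cone of $\widehat X$ with $R\cap X=K$. Put
\begin{equation}\label{tube}
A=\{x\in X\mid d(x,R)\le1\}.
\end{equation}
Then $\tilde A=A$. Since $X$ is dense, the closure of $A$ in $\widehat X$ is $\cl(R+D_{\widehat X})$. Hence $\barr A=-R^+$, which is norm closed, and $\rec A=R\cap X=K$ by (\ref{rec}). Now (i) gives $K^+\subset R^+$, that is, $R\subset\widehat K$. The reverse inclusion is clear.

Assertion (ii) is trivial for complete $X$. If $K$ has interior points, then so have $\widehat K$ and $R$. Thus $R\cap X$ is dense in $R$, and $R=\widehat K$.\fin

\begin{cor}
A normed space is complete if and only if each of its nonempty closed convex subsets with norm closed barrier cone is pseudo-hyperbolic. In every incomplete space, assertion (i) above fails for $K=\{0\}$.
\end{cor}

\pf One implication is Theorem \ref{main1}. If $z\in\widehat X\setminus X$, take $R=\R z$ in (\ref{tube}). Then $\rec A=\{0\}$, while $\barr A=\{x^*\mid x^*(z)=0\}$ is a norm closed hyperplane which is $\sigma(X^*,X)$-dense.\fin

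\section{Trees of vectors adapted to a cone}

In this section and the next one, $X$ is a separable Banach space and $Q=K^+\cap D_{X^*}$. In the weak$^*$ topology, $Q$ is compact and metrizable.

Let $\T$ be the set of nonempty finite sequences of positive integers. We write $|t|$ for the length of $t$, $s\preceq t$ if $s$ is an initial segment of $t$, and $sn$ for $s$ followed by $n$. Fix a bijection $\nu:\T\to\N$ with $\nu(s)<\nu(t)$ whenever $s\prec t$. A \emph{tree} is a subset of $\T$ containing the nonempty initial segments of its members. It is \emph{well-founded} if it contains no infinite chain.

A \emph{fan at} $s\in\T\cup\{\emptyset\}$ is a sequence $(t_i)$ with $t_i\succeq sn_i$ and $n_1<n_2<\cdots$. Every infinite subset $N$ of a well-founded tree contains a fan. Indeed, start at $s=\emptyset$ and, as long as possible, pass to some $sn$ with infinitely many extensions in $N$. This process stops. At the final $s$, infinitely many of the $sn$ have an extension in $N$.

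\begin{df}
A family $(a_t)_{t\in\T}$ in $X$ is a $K$-tree if the following conditions hold:

(T1) for every $x^*\in K^+$ and every well-founded tree $T$, the set $\{t\in T\mid x^*(a_t)<0\}$ is finite;

(T2) for every $\beta\in\N^\N$ there is $x_\beta^*\in Q$ with $x^*_\beta(a_t)\le-\nu(t)$ for all $t\prec\beta$;

(T3) for every $x\notin K$ there is $x^*\in K^+$ such that $x^*(x)<0$ and the set $\{t\in\T\mid x^*(a_t)<0\}$ is finite.
\end{df}

Condition (T1) holds as soon as no $x^*\in K^+$ is negative at all the vectors indexed by a fan. Conditions (T1) and (T3) are preserved when the vectors are multiplied by positive numbers. By the Hahn--Banach theorem, a $K$-tree in $Y$ is a $K$-tree in $X$, so for relatively solid cones we may assume that $X=Y$.

We begin with the case where the slices can be nested.

\begin{pr}\label{round}
If $K$ is relatively solid and $\ext B$ is uncountable, then there is a $K$-tree.
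\end{pr}

\pf Assume $X=Y$ and let $(d_j)$ be dense in $B$. Remove from $\ext B$ the points $d_j$ and the countably many points having a countable relative neighborhood. The remaining set $E$ is nonempty, and each open set that meets $E$ contains infinitely many of its points.

Put $V_\emptyset=B$. Given an open set $V_s$ meeting $E$, Remark \ref{slices} provides pairwise disjoint slices $S(c_{sn})\subset V_s$, $n\in\N$, meeting $E$. Shrink each of them around a point of $E$ so that $d_j\notin S(c_{sn})$ for $j\le\nu(sn)$. Then rescale $c_{sn}$ so that $V_{sn}=\{\varphi\in B\mid\varphi(c_{sn})<-1\}$ meets $E$.

Incomparable indices have disjoint slices, so $(c_t)$ satisfies (T1). The functionals $d_j$ give (T3). For $\beta\in\N^\N$, the nonempty compact sets $\{\varphi\in B\mid\varphi(c_t)\le-1\}$, $t\prec\beta$, decrease and therefore have a common point $\varphi_\beta$. If $B\subset rD_{X^*}$, take $x^*_\beta=r^{-1}\varphi_\beta$ and $a_t=r\nu(t)c_t$.\fin

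In the remaining cases the functionals $x_\beta^*$ will be sums of series.

\begin{lm}\label{series}
Let $(c_t)_{t\in\T}$ satisfy (T1) and (T3). Suppose that there are $u_t\in K^+$ with $u_t(c_t)<0$ and $u_s(c_t)=0$ for all $s\prec t$ in $\T$. Then suitable positive multiples of the $c_t$ form a $K$-tree.
\end{lm}

\pf By induction on $|t|$, choose $\varepsilon_t>0$ such that
\[
\varepsilon_t\|u_t\|\le2^{-|t|}\quad\text{and}\quad\varepsilon_t|u_t(c_s)|\le2^{-|t|}\varepsilon_s|u_s(c_s)|\ \text{ for all }s\in\T,\ s\prec t.
\]
Then $x^*_\beta=\sum_{t\prec\beta}\varepsilon_tu_t$ belongs to $Q$. For $s\prec\beta$, the terms preceding $s$ vanish at $c_s$, so $x^*_\beta(c_s)\le-\frac12\varepsilon_s|u_s(c_s)|$. This bound does not depend on $\beta$, and rescaling gives (T2).\fin

The next lemma is an infinite dimensional form of the passage from a polytope to a vertex figure. We state it for a general cone, since it will be iterated.

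\begin{lm}\label{vertex}
Let $C$ be a closed convex cone with an interior point $e$ in a Banach space $Z$, and let $P=\{\varphi\in C^+\mid\varphi(e)=1\}$. Let $u$ be a weak$^*$ isolated point of $\ext P\neq\{u\}$. Put $Z'=\ker u$ and $C'=C\cap Z'$. Then $C'$ has nonempty interior in $Z'$, and each extreme ray of its polar in $(Z')^*$ is generated by the restriction of an extreme point of $P$.
\end{lm}

\pf Let $P_1$ be the weak$^*$ closed convex hull of $\ext P\setminus\{u\}$. By Milman's theorem, $u\notin P_1$. Separating $u$ from $P_1$ and subtracting a multiple of $e$, we find $k\in Z'$ with $\varphi(k)\ge1$ for all $\varphi\in P_1$. By the Krein--Milman theorem,
\[
C'=\{z\in Z'\mid\varphi(z)\ge0,\ \forall\varphi\in P_1\}.
\]
As $P_1$ is bounded, $k$ is interior to $C'$. The restrictions to $Z'$ of the members of $P_1$ form a weak$^*$ compact convex set not containing $0$. The cone it generates is therefore weak$^*$ closed, and by the bipolar theorem it is the polar of $C'$.

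Let $\R_+\psi$ be an extreme ray of this polar. The set $\{\varphi\in P\mid\varphi|_{Z'}\in\R_+\psi\}$ is a closed face of $P$ which meets $P_1$. It is not reduced to $u$, so it contains an extreme point $v\ne u$ of $P$. Since $v(k)\ge1$, the restriction of $v$ generates the ray.\fin

\begin{pr}\label{flat}
If $K$ is relatively solid, $\ext B$ is countable and $Y/L$ is infinite dimensional, then there is a $K$-tree.
\end{pr}

\pf Assume $X=Y$ and write $\ext B=\{v_1,v_2,\dots\}$. Call a closed subspace $Z\supset L$ of finite codimension \emph{admissible} if $K\cap Z$ has nonempty interior in $Z$ and each extreme ray of its polar in $Z^*$ is generated by some $v_j|_Z$. The space $Z_\emptyset=X$ is admissible.

Let $Z$ be admissible, and let $P$ be the base of the polar of $K\cap Z$ defined by an interior point. Then $\ext P$ is countable. It is infinite, because the common kernel of its members is $L$, which has infinite codimension in $Z$. Being a countable $G_\delta$ subset of a compact metric space, $\ext P$ has a dense set of isolated points. Hence it has infinitely many isolated points.

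Suppose that the admissible subspace $Z_s$ has been defined, and let $t=sn$. In the corresponding base, choose an isolated extreme point which is not a multiple of any $v_j|_{Z_s}$ with $j\le\nu(t)$. It is a positive multiple of $u_t|_{Z_s}$ for some $u_t\in\ext B$. By Lemma \ref{vertex}, the subspace $Z_t=Z_s\cap\ker u_t$ is admissible. A functional on $Z_s$ that vanishes on $Z_t$ is a multiple of $u_t|_{Z_s}$, so our choice ensures that
\begin{equation}\label{keep}
j\le\nu(t)\ \text{ and }\ v_j|_{Z_s}\ne0\quad\Longrightarrow\quad v_j|_{Z_t}\neq0.
\end{equation}
Let $k_t$ be an interior point of $K\cap Z_t$ in $Z_t$. A member of $K^+$ which does not vanish on $Z_t$ is strictly positive at $k_t$. After rescaling $k_t$, we therefore have
\begin{equation}\label{large}
j\le\nu(t)\ \text{ and }\ v_j|_{Z_t}\ne0\quad\Longrightarrow\quad v_j(k_t)\ge\nu(t).
\end{equation}
Take $z_t\in Z_s$ of norm one with $u_t(z_t)<0$, and put $c_t=z_t+k_t\in Z_s$. Then $u_t(c_t)<0$, and $u_r(c_t)=0$ for $r\prec t$. By Lemma \ref{series}, it remains to check (T1) and (T3) for $(c_t)$.

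Let $x^*\in K^+$, and let $t_i\succeq sn_i$ be a fan at some $s$. All $c_{t_i}$ belong to $Z_s$, so there is nothing to prove if $x^*$ vanishes on $Z_s$. Suppose that it does not. By Choquet's theorem, $x^*=\sum_j\mu_jv_j$ with $\mu_j\ge0$ and $\sum_j\mu_j<\infty$. Fix $j$ with $\mu_j>0$ and $v_j|_{Z_s}\ne0$. For large $i$ we have $\nu(sn_i)\ge j$, and (\ref{keep}), applied at each step from $s$ to $t_i$, gives $v_j|_{Z_{t_i}}\neq0$. By (\ref{large}),
\[
x^*(c_{t_i})\ge\mu_jv_j(k_{t_i})-\|x^*\|\ge\mu_j\nu(t_i)-\|x^*\|,
\]
which is positive for large $i$. This proves (T1).

Finally, fix $j$ and let $t=sn$ satisfy $\nu(t)\ge\max\{j,\|v_j\|\}$. If $v_j$ vanishes on $Z_s$, then $v_j(c_t)=0$. Otherwise (\ref{keep}) and (\ref{large}) give $v_j(c_t)\ge\nu(t)-\|v_j\|\ge0$. Every $x\notin K$ satisfies $v_j(x)<0$ for some $j$, so (T3) follows.\fin

Many cones with empty interior are covered by a simpler construction. A \emph{positive biorthogonal system} consists of sequences $(b_n)$ in $K$ and $(u_n)$ in $K^+$ with $u_m(b_n)=\delta_{mn}$.

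\begin{pr}\label{bio}
If there is a positive biorthogonal system, then there is a $K$-tree. This applies to the positive cone of every infinite dimensional separable Banach lattice.
\end{pr}

\pf Index the system by $\T$ and normalize it so that $\|b_t\|=1$. Put
\[
c_t=-b_t+\nu(t)\sum\{b_r\mid r\text{ is incomparable with }t,\ \nu(r)<\nu(t)\}.
\]
Then $u_t(c_t)=-1$, and $u_s(c_t)=0$ for $s\prec t$. Let $(t_i)$ be a fan and $x^*\in K^+$. If $x^*(c_{t_1})<0$, then $x^*(b_{t_1})>0$, and so $x^*(c_{t_i})\ge\nu(t_i)x^*(b_{t_1})-\|x^*\|>0$ for large $i$. This proves (T1). Every $t$ is incomparable with one of the one-term sequences $(1)$ and $(2)$. Hence, for $x^*\in K^+$ and $\delta>0$, the functional $x^*+\delta(u_{(1)}+u_{(2)})$ is positive at all but finitely many $c_t$. Taking $\delta$ small gives (T3), and Lemma \ref{series} applies.

An infinite dimensional Banach lattice contains a sequence $(b_n)$ of pairwise disjoint nonzero positive vectors. The disjoint complement $J_m$ of $b_m$ is a closed ideal containing the other $b_n$. A positive functional on the Banach lattice $X/J_m$ taking the value one at the class of $b_m$ provides $u_m$.\fin

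\section{The complexity of dual cone-boundedness}

A set is dually $K$-bounded if and only if all its nonempty countable subsets are. It is therefore enough to study
\[
\D_K=\{(a_n)\in X^\N\mid\{a_n\mid n\in\N\}\text{ is dually }K\text{-bounded}\}.
\]
This set is coanalytic, because its complement is the projection of the $G_\delta$ subset of $X^\N\times Q$ defined by $\inf_nx^*(a_n)=-\infty$. The next result shows that the difficulty persists when the recession condition in (\ref{crit}) is known to hold.

\begin{pr}\label{reduce}
Suppose that there is a $K$-tree. For every coanalytic subset $Z$ of a Polish space $\Omega$ there is a continuous map $\Phi:\Omega\to X^\N$ with $\Phi^{-1}(\D_K)=Z$. Moreover, for every $\omega$, the set $A$ of terms of $\Phi(\omega)$ satisfies $\rec\tilde A=K$.
\end{pr}

\pf If $Z=\Omega$, take $\Phi=0$. Otherwise $\Omega\setminus Z=g(\N^\N)$ with $g$ continuous. Let $d$ be a compatible metric on $\Omega$ and put
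\[
F_t=\{g(\beta)\mid t\prec\beta\},\qquad w_t(\omega)=\max\{0,1-2^{|t|}d(\omega,F_t)\}.
\]
Let $\Phi(\omega)$ be the family $(w_t(\omega)a_t)_{t\in\T}$, enumerated by $\nu$. This map is continuous. If $\omega=g(\beta)$, then $w_t(\omega)=1$ for all $t\prec\beta$, and $\Phi(\omega)\notin\D_K$ by (T2).

For any $\omega$, the set $\{t\mid w_t(\omega)>0\}$ is a tree. If it contains all $t\prec\beta$ for some $\beta$, then $\omega=g(\beta)$ by the continuity of $g$. Thus it is well-founded when $\omega\in Z$, and then $\Phi(\omega)\in\D_K$ by (T1).

The functionals in (T3) are bounded below on $\tilde A$, so $\rec\tilde A\subset K$ by (\ref{rec}). The reverse inclusion always holds.\fin

\begin{thm}\label{main2}
Let $K\ne X$ be a closed convex cone in a separable Banach space $X$.

(i) If $K$ is relatively solid and $\ext B$ is finite, then $\D_K$ is $F_\sigma$-complete.

(ii) If $K$ is relatively solid, $\ext B$ is countably infinite and $\dim Y/L<\infty$, then $\D_K$ is $F_{\sigma\delta}$-complete.

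(iii) For every other relatively solid cone, and for every cone with a positive biorthogonal system, $\D_K$ is complete coanalytic.

\noindent In particular, if $\dim X=\infty$, then (iii) applies to all pointed cones with nonempty interior and to the positive cones of Banach lattices.
\end{thm}

\pf Assertion (iii) follows from Propositions \ref{round}, \ref{flat}, \ref{bio} and \ref{reduce}.

In cases (i) and (ii), $B$ is finite dimensional, so it is the convex hull of its extreme points. Extend these to functionals $v_j\in K^+$. Every member of $K^+$ is then the sum of an element of $Y^\perp$ and a finite nonnegative combination of the $v_j$. By the uniform boundedness principle in $X/Y$, the function $m_A$ is finite on $Y^\perp$ if and only if $d(\cdot,Y)$ is bounded on $A$. Hence $A$ is dually $K$-bounded if and only if
\begin{equation}\label{test}
\sup_{a\in A}d(a,Y)<\infty\quad\text{and}\quad\inf v_j(A)>-\infty\ \text{ for every }j.
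\end{equation}
Each of these conditions defines an $F_\sigma$ subset of $X^\N$. This gives both upper bounds.

For the lower bounds, recall from \cite[Section 23.A]{Kec} that the eventually zero sequences form an $F_\sigma$-complete subset of $\{0,1\}^\N$, and that the matrices all of whose rows are eventually zero form an $F_{\sigma\delta}$-complete subset of $\{0,1\}^{\N\times\N}$. In case (i), take $c\notin K$. The first of these sets is the preimage of $\D_K$ under $\xi\mapsto(m\xi_mc)_m$. In case (ii), Remark \ref{slices} gives pairwise disjoint nonempty slices $S(c_n)$. No $c_n$ belongs to $K$, and each member of $K^+$ is negative at no more than one $c_n$. So the second set is the preimage of $\D_K$ under $\xi\mapsto(m\xi_{nm}c_n)_{n,m}$.\fin

The same division appears when we measure how far a single set is from being $K$-bounded. We use a derivation of the usual Cantor--Bendixson kind (see \cite[Section 34.D]{Kec}). Put $Q_0(A)=Q$. Let $Q_{\alpha+1}(A)$ consist of those $x^*\in Q_\alpha(A)$ such that $m_A$ is unbounded below on $V\cap Q_\alpha(A)$ for each weak$^*$ neighborhood $V$ of $x^*$. At limit ordinals, take intersections. These sets are compact.

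If $A$ is dually $K$-bounded, the closed sets $\{m_A\ge-n\}$ cover $Q$. By Baire's theorem, the sets $Q_\alpha(A)$ then decrease strictly until they become empty, which happens at a countable ordinal $\rho(A)$. By compactness, $\rho(A)=1$ if and only if $m_A$ is bounded below on $Q$. According to \cite[Proposition 2.2]{DS}, this means that $A$ is $K$-bounded.

\begin{thm}
In case (i) of Theorem \ref{main2}, every dually $K$-bounded set has rank one. In case (ii), the ranks are bounded by a countable ordinal depending only on $K$. In case (iii), for each countable ordinal $\alpha$ there is a countable dually $K$-bounded set $A$ with $\rho(A)>\alpha$.
\end{thm}

\pf In the first two cases, the weak$^*$ compact sets
\[
H_n=n(Y^\perp\cap D_{X^*})+n\conv(\{0\}\cup\{v_j\mid j\le n\})
\]
cover $K^+$. By (\ref{test}), $m_A$ is bounded below on each $H_n$ whenever $A$ is dually $K$-bounded. In case (i), one $H_n$ contains $Q$, since the coefficients of the finitely many $v_j$ in a representation of $x^*\in Q$ sum to $x^*(e)\le\|e\|$. In case (ii), put $R_0=Q$, obtain $R_{\alpha+1}$ by removing from $R_\alpha$ the relative interiors of all the sets $H_n\cap R_\alpha$, and take intersections at limit ordinals. By Baire's theorem, $R_\alpha$ is empty for some countable $\alpha$. By induction, $Q_\alpha(A)\subset R_\alpha$ for every dually $K$-bounded $A$.

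In case (iii), fix a $K$-tree and let $W_s$ be the weak$^*$ closure of $\{x^*_\beta\mid s\prec\beta\}$. We prove by induction on the countable ordinal $\alpha$ that, for each $s\in\T\cup\{\emptyset\}$, there is a well-founded tree $T$, whose members are comparable with $s$, such that
\[
W_s\cap Q_\alpha(A)\ne\emptyset\quad\text{whenever }A\supset\{a_t\mid t\in T\}.
\]
For $\alpha=0$, take $T=\emptyset$. For $\alpha>0$, choose ordinals $\alpha_1\le\alpha_2\le\cdots$ with $\sup_n(\alpha_n+1)=\alpha$, and let $T_n$ correspond to $\alpha_n$ and $sn$. Let $T$ be the tree generated by all the $T_n$ and all the $sn$. An infinite chain in $T$ would eventually lie in one $T_n$, so $T$ is well-founded.

Given $A\supset\{a_t\mid t\in T\}$, choose $z_n^*\in W_{sn}\cap Q_{\alpha_n}(A)$. By (T2), $m_A(z_n^*)\le-\nu(sn)\to-\infty$. Since $z_n^*\in Q_{\alpha_m}(A)$ for $n\ge m$, any cluster point of $(z^*_n)$ belongs to $W_s\cap Q_{\alpha_m+1}(A)$ for every $m$, hence to $W_s\cap Q_\alpha(A)$. This completes the induction. The set $A=\{0\}\cup\{a_t\mid t\in T\}$ is dually $K$-bounded by (T1), and $\rho(A)>\alpha$.\fin

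The first example below shows that the lower bound cannot be obtained from finite dimensional sections. The second shows that some assumption on the cone is needed.

\begin{examp}
Let $K=\{(r,z)\in\R\times c_0\mid\|z\|_\infty\le r\}$ and $e=(1,0)$. Then $B$ is a copy of $D_{\ell^1}$ and has countably many extreme points. On a finite dimensional subspace of $c_0$, the norm is the maximum of the moduli of finitely many coordinates. So $K\cap F$ is polyhedral for every finite dimensional subspace $F$. If $e\in F$, the positive functionals on $F$ extend to members of $K^+$, by M.~Krein's theorem. It follows from \cite[Proposition 2.4]{DS} that every finite dimensional dually $K$-bounded set is $K$-bounded. Nevertheless, $\D_K$ is complete coanalytic and the ranks have no countable bound.
\end{examp}

\begin{examp}\label{borel}
Let $X=\R\times\ell^1$ and $K=\{(r,z)\mid\sum_nn|z_n|\le r\}$. This closed convex cone is pointed and has dense span, and
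\[
K^+=\{(\sigma,w)\in\R\times\ell^\infty\mid|w_n|\le n\sigma,\ \forall n\}.
\]
We claim that $A$ is dually $K$-bounded if and only if $m_A$ is bounded below on each set $B_N=\{(1,w)\in K^+\mid\|w\|_\infty\le N\}$, $N\in\N$. In particular, $\D_K$ is an $F_{\sigma\delta}$ set.

The sufficiency is clear. Suppose that $A$ is dually $K$-bounded and that, for some $N$ and some $a_j=(r_j,z_j)\in A$,
\[
\min_{x^*\in B_N}x^*(a_j)=r_j'-N\|z_j'\|_1\to-\infty.
\]
Here $r_j'=r_j-\sum_{n\le N}n|z_{j,n}|$, and $z_j'$ is $z_j$ with its first $N$ coordinates replaced by zero. Along a subsequence the signs of these coordinates are fixed, so $r_j'=y^*(a_j)$ for one functional $y^*=(1,w^0)\in K^+$ with $w^0_n=0$ for $n>N$. Hence $(r'_j)$ is bounded below, $\|z'_j\|_1\to\infty$, and eventually $r_j'\le N\|z_j'\|_1$.

We use a gliding hump argument. We may assume that $h_j=z'_j/\|z'_j\|_1$ converges coordinatewise to some $h\in\ell^1$. Fix $\delta>0$ with $6\delta(N+1)<1$, and $p_0\ge N$ with $\sum_{n>p_0}|h(n)|<\delta$. Choose increasing sequences $(j_i)$ and $(p_i)$ such that
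\[
\sum_{n\le p_{i-1}}|h_{j_i}(n)-h(n)|<\delta,\qquad\sum_{n>p_i}|h_{j_i}(n)|<\delta.
\]
Let $w_n$ be the sign of $h(n)$ for $n\le p_0$, and the sign of $h_{j_i}(n)$ for $p_{i-1}<n\le p_i$. Then $w_n=0$ for $n\le N$, and $w(h_{j_i})\ge1-6\delta$. The functional $x^*=y^*-(N+1)(0,w)$ belongs to $K^+$, and
\[
x^*(a_{j_i})\le\big(6\delta(N+1)-1\big)\|z'_{j_i}\|_1\to-\infty.
\]
This contradiction proves the claim.
\end{examp}

\section{Applications}

\subsection{Closedness conditions in duality}

Closedness type qualification conditions are usually stated in the weak$^*$ topology. Theorem \ref{main1} shows that, in Banach spaces, two basic ones can be checked with norm convergent sequences.

\begin{cor}
Let $X$ be a Banach space.

(i) Let $U$ be a bounded linear operator from $X$ to a normed space, and let $S$ be a closed convex cone in that space. Then the Farkas equality $(U^{-1}S)^+=U^*(S^+)$ holds if and only if $U^*(S^+)$ is norm closed.

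(ii) Let $f,g$ be proper lower semicontinuous convex functions on $X$ whose domains meet. Then $\epi(f+g)^*=\epi f^*+\epi g^*$ if and only if the sum on the right is norm closed.
\end{cor}

\pf In each case, the left-hand side is the weak$^*$ closure of the right-hand side. This is the bipolar theorem in (i), and for (ii) see \cite{BJ}. The right-hand sides are convex. Intersecting $S^+$, respectively the two epigraphs, with balls shows that they are countable unions of weak$^*$ compact sets. Apply Theorem \ref{main1} in $X$, respectively in $X\times\R$.\fin

\subsection{Cancellation and embedding}

Say that a nonempty set $C$ \emph{cancels} if $A+C\subset\cl(A'+C+K)$ implies $A\subset\cl\conv(A'+K)$ for all nonempty sets $A,A'$. Dually $K$-bounded sets cancel \cite[Proposition 3.1]{DS}, and a converse for pseudo-hyperbolic $\tilde C$ is given in \cite[Proposition 3.5]{DS}.

\begin{cor}
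In case (iii) of Theorem \ref{main2}, the sequences whose set of terms cancels form a complete coanalytic subset of $X^\N$. Thus no Borel condition is both necessary and sufficient for cancellation.
\end{cor}

\pf Suppose that $x^*\in K^+$ is unbounded below on $C$, and put $A'=\{x\mid x^*(x)\ge0\}$. Then $A'+C=X$, while $\cl\conv(A'+K)=A'\ne X$. Taking $A=X$ shows that $C$ does not cancel. So the set in question is $\D_K$.\fin

Finally, consider the R\aa dstr\"om space $\mathcal G_{K^+}(X)$ of \cite[Section 4.2]{DS}. Its elements are formal differences $\xi=\langle\tilde A,\tilde C\rangle$ of dually $K$-bounded sets, and $\xi\ge0$ means $\tilde A\subset\tilde C$. Its topology $\tau_{\mathcal P}$ is generated by the positive linear forms $\xi\mapsto m_\xi(x^*)=m_A(x^*)-m_C(x^*)$, $x^*\in K^+$. If $A$ is $K$-bounded, then $\langle\tilde A,K\rangle$ is bounded below by a term of the single sequence $\langle\widetilde{nD_X},K\rangle$. For dually bounded sets, even a family with a Polish parameter space is too small.

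\begin{pr}
In case (iii) of Theorem \ref{main2}, let $g$ be a $\tau_{\mathcal P}$-continuous map from a Polish space $\Omega$ into $\mathcal G_{K^+}(X)$. Then there is a dually $K$-bounded set $A$ such that $\langle\tilde A,K\rangle\ge g(\omega)$ holds for no $\omega$. In particular, no topology finer than $\tau_{\mathcal P}$ makes $\mathcal G_{K^+}(X)$ a separable Fr\'echet space.
\end{pr}

\pf Otherwise $\D_K$ would be the projection of the closed set
\[
\{((a_n),\omega)\in X^\N\times\Omega\mid x^*(a_n)\ge m_{g(\omega)}(x^*),\ \forall n,\ \forall x^*\in K^+\}.
\]
It would then be analytic, contrary to Theorem \ref{main2}. For the last assertion, take for $g$ the identity map.\fin

\section{Concluding remarks}

In Banach spaces, criterion (\ref{crit}) can be stated with the norm topology alone. For relatively solid cones in separable Banach spaces, it can be replaced by a Borel condition exactly when $Y/L$ is finite dimensional and $\ext B$ is countable, and then (\ref{test}) is such a condition. We have not classified the cones that are not relatively solid. Proposition \ref{bio} and Example \ref{borel} show that both behaviors occur among them. In particular, we do not know whether every closed convex pointed cone with $K-K=X$ in an infinite dimensional separable Banach space admits a $K$-tree.

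\end{document}
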